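# Online Learning with Almost Increasing Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutkosky (2020) showed that online linear optimization with an increasing sequence of strongly convex norms admits regret $\tilde O(\|u\|_T\sqrt{V})$, where $V$ is the sum of the squared dual norms of the losses. We determine what remains of this guarantee for Euclidean norms that increase only up to a constant, meaning that $\|x\|_s\le C\|x\|_t$ for all $s\le t$. Write $C=1/\cos\phi>1$. If the norms are revealed on the fly, the minimax regret is $(1+o(1))\,T\tan\phi$, already in the plane. If the whole sequence is announced in advance, the horizon-free guarantee still fails. The optimal anytime regret is then $\sqrt V(\log T)^{\phi/\pi}$, up to a factor $(\log\log T)^{3/2}$. With $n$ nonzero losses and an unrestricted horizon, it is $\tilde\Theta(n^{1/2+\phi/\pi})$. Our construction also gives a bounded $C_0$-semigroup on a Hilbert space whose stochastic convolution with a square-integrable process has unbounded paths.

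## 1 Introduction

In round $t$ of online linear optimization, a learner picks $w_t\in\mathbb R^d$ and then observes a loss vector $g_t$. Its regret against $u$ after $\tau$ rounds is $R_\tau(u)=\sum_{t\le\tau}\langle g_t,w_t-u\rangle$. Adaptive methods reduce this regret by changing their norm over time (Duchi et al., 2011; McMahan and Streeter, 2010). Cutkosky (2020) proved a general result of this kind. If strongly convex norms $\|\cdot\|_1\le\|\cdot\|_2\le\cdots$ are revealed one per round, a single algorithm guarantees

$$
R_\tau(u)\le\tilde O\left(\|u\|_\tau\sqrt{V_\tau}\right),\qquad V_\tau=\sum_{t\le\tau}\|g_t\|_{t,\star}^2, \tag{1}
$$

for all $u$ and $\tau$. The hidden terms depend on $\|u\|_\tau$ and $V_\tau$, but not on the dimension or the number of rounds.

The full-matrix corollaries of (1) have since been sharpened (Chen et al., 2021; Cutkosky and Mhammedi, 2024). We ask how far its main hypothesis, monotonicity, can be weakened. The same hypothesis underlies general analyses of adaptive preconditioning (Gupta et al., 2017; Xie et al., 2025), and rounding or sketching a preconditioner can destroy it. Call a sequence of norms *$C$-increasing* if

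$$
\|x\|_s\le C\|x\|_t\qquad\text{for all $x$ and all } s\le t. \tag{2}
$$

The factor $C$ does not compound over time, so one might expect it to cost only a constant in (1). For diagonal quadratic norms this is true. The coordinatewise running maximum, as used by Reddi et al. (2018), turns them into increasing norms at most $C$ times larger.

For general Euclidean norms it is false for every $C>1$, and we find the correct rates. Write $C=1/\cos\phi$. The table gives the minimax regret against $\|u\|_\tau\le1$ when the game may stop at any round $\tau\le T$. The last two rows omit constants depending on $C$.

| Norms | Losses | Lower bound | Upper bound |
|---|---|---|---|
| on the fly | dual norms $\le 1$ | $(T-1)\tan\phi$ | $T\tan\phi+\sqrt T$ |
| known in advance | $V_\tau\le V$ | $\sqrt V(\log T)^{\phi/\pi}$ | $\sqrt V(\log T)^{\phi/\pi}(\log\log T)^{3/2}$ |
| known in advance, $T\ge 2^n$ | dual norms $\le1$, at most $n$ nonzero | $n^{1/2+\phi/\pi}$ | $n^{1/2+\phi/\pi}(\log n)^{3/2}$ |

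The first row shows that $O(\sqrt T)$ regret requires $C=1+O(1/T)$. The other two rows are our main result. There the learner knows every norm, and the environment controls only the losses and the stopping time. Even so, no bound depending only on $C$, $\|u\|_\tau$ and $V_\tau$ is possible.

The closest lower bounds we know are those of Kotłowski (2017) and Chen et al. (2026) for scale-invariant learning in the plane. They also tilt a norm in response to past signs. Their norms are increasing, so their examples are consistent with (1). Our main construction uses conditional bases, a classical source of operators that are not similar to contractions.

Section 2 gives the setting and background. Section 3 treats norms revealed on the fly. Sections 4 and 5 prove the lower and upper bounds for norms known in advance, and Section 6 gives the application to stochastic convolutions.

## 2 Preliminaries

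### 2.1 Notation and Setup

The domain is $\mathbb R^d$. Every norm is Euclidean: $\|x\|_t^2=x^\top A_tx$ with $A_t$ positive definite. The norm $\|\cdot\|_t$ is available before $w_t$ is chosen, so our index is one higher than Cutkosky's. We write $N_t$ for its dual norm and $|\cdot|$ for the standard norm. Condition (2) is equivalent to $N_t\le CN_s$ for $s\le t$, and we will specify norms through their duals.

Fix $C=1/\cos\phi>1$, and put

$$
\gamma(K)=\tfrac1\pi\arccos(1/K),\qquad \gamma=\gamma(C)=\phi/\pi\in(0,\tfrac12).
$$

The letter $c$ denotes a positive constant that depends only on $C$ and may change between occurrences. Logarithms are natural. With $S_\tau=\sum_{t\le\tau}g_t$, the regret against the current unit ball is

$$
\bar R_\tau=\sup_{\|u\|_\tau\le1}R_\tau(u)=\sum_{t\le\tau}\langle g_t,w_t\rangle+N_\tau(S_\tau).
$$

Learners are deterministic. Our lower bounds extend to the expected regret of a randomized learner by passing to its mean prediction.

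Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. In our lower bounds, the $i$th nonzero loss is $\varepsilon_i$ times a vector, and both this vector and its round are determined by $\varepsilon_1,\dots,\varepsilon_{i-1}$. The learner's expected total loss is therefore zero. If $\tau$ is the round of the last nonzero loss, then some outcome of the signs satisfies

$$
\bar R_\tau\ge\mathbb E\,N_\tau(S_\tau). \tag{3}
$$

### 2.2 Increasing Norms

The following is the precise form of (1) for Euclidean norms.

**Theorem 1** (adapted from Cutkosky, 2020, Theorem 5). *Suppose the norms are increasing and $N_t(g_t)\le1$. There is a learner that, for all $\tau$ and $u$, guarantees*

$$
R_\tau(u)=O\left(1+\|u\|_\tau\left(\sqrt{(1+V_\tau)\ell}+\ell\right)\right),\qquad \ell=\log\big(e+\|u\|_\tau(1+V_\tau)\big).
$$

The proof first obtains $\bar R_\tau=O(\sqrt{1+V_\tau})$ by Follow-the-Regularized-Leader (FTRL). It then learns the length of $u$ by the reduction of Cutkosky and Orabona (2018). Monotonicity enters only in the first step, which is why we study $\bar R_\tau$.

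### 2.3 Conditional Bases

Vectors $f_1,f_2,\dots$ in a real Hilbert space have *basis constant at most $K$* if

$$
\Big\|\sum_{j\le m}a_jf_j\Big\|\le K\Big\|\sum_{j\le k}a_jf_j\Big\|
$$

for all real coefficients and all $m\le k$. For $K=1$ the vectors are orthogonal, so $k$ unit vectors sum to length $\sqrt k$. For $K>1$ the sum can be polynomially longer.

**Lemma 2** (Babenko, 1948; Helson and Szegő, 1960). *There are linearly independent unit vectors $e_1,e_2,\dots$ with basis constant at most $C$ such that $\|e_1+\dots+e_k\|\ge c\,k^{1/2+\gamma}$ for all $k$.*

**Lemma 3.** *If $f_1,\dots,f_k$ have basis constant at most $K\ge 1$, then*

$$
\|f_1+\dots+f_k\|^2\le700K^2k^{2\gamma(K)}\sum_{j}\|f_j\|^2 .
$$

Estimates like Lemma 3 go back to Gurarii and Gurarii (1971) and James (1972). See Nikolski (2013) for related bounds in Hilbert space. We need the exponents in the two lemmas to agree exactly, so we prove both in the Appendix.

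## 3 Norms Revealed on the Fly

We first let the norm depend on past losses, as Theorem 1 allows. The environment places a random sign in one coordinate. After seeing the sign, it uses a shear to move a positive amount into the other coordinate, and then nearly erases the first. The erasure keeps the shears from compounding.

**Theorem 4.** *Let $d=2$ and $0<\delta<\tan\phi$. Against any learner, the environment can choose $C$-increasing norms and losses with $N_t(g_t)=1$ such that $\bar R_T\ge\delta(T-1)$.*

*Proof.* Choose $\rho\in(0,1)$ so small that $1+\delta^2/(1-\rho)^2+\rho^2\le C^2$. Set $D_1=I$ and

$$
D_{t+1}=\begin{pmatrix}1&\delta\varepsilon_t\\0&\rho\end{pmatrix}D_t,\qquad N_t(x)=|D_tx|,\qquad g_t=\varepsilon_tD_t^{-1}\begin{pmatrix}0\\1\end{pmatrix}.
$$

The norm $N_t$ depends only on earlier signs. For $s<t$,

$$
D_tD_s^{-1}=\begin{pmatrix}1&\delta\sum_{j=s}^{t-1}\varepsilon_j\rho^{j-s}\\0&\rho^{t-s}\end{pmatrix}.
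$$

This matrix has Frobenius norm at most $C$, so $N_t\le CN_s$. For each $s<T$, the first coordinate of $D_Tg_s$ has mean $\delta$. Hence $\mathbb E N_T(S_T)\ge\delta(T-1)$, and (3) applies. ∎

A standard discounted form of FTRL matches this bound, including its leading constant.

> **Algorithm 1: Discounted FTRL**
>
> Input: step size $\eta>0$. Set $z_0=0$.
>
> For $t=1,2,\dots$: receive $A_t$, output $w_t=-\eta C^{-2}A_t^{-1}z_{t-1}$, receive $g_t$, and set $z_t=C^{-2}z_{t-1}+g_t$.

**Theorem 5.** *For $C$-increasing norms, Algorithm 1 guarantees*

$$
R_\tau(u)\le\frac\eta2V_\tau+\frac{\|u\|_\tau^2}{2\eta}\left(1+(\tau-1)\tan^2\phi\right).
$$

*If $N_t(g_t)\le1$, a suitable $\eta$ gives $\bar R_\tau\le\sqrt{T+T(T-1)\tan^2\phi}$ for all $\tau\le T$.*

*Proof.* Expanding $N_t(z_t)^2$ gives

$$
\langle g_t,w_t\rangle=\tfrac\eta2\left(N_t(g_t)^2+C^{-4}N_t(z_{t-1})^2-N_t(z_t)^2\right).
$$

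Put $p_\tau=1$ and $p_t=1-C^{-2}$ for $t<\tau$, so that $S_\tau=\sum_{t\le\tau}p_tz_t$. Summing and using $N_t\le CN_{t-1}$, we obtain

$$
R_\tau(u)\le\frac\eta2V_\tau+\sum_{t\le\tau}p_t\left(\|u\|_tN_t(z_t)-\frac\eta2N_t(z_t)^2\right)\le\frac\eta2V_\tau+\frac1{2\eta}\sum_{t\le\tau}p_t\|u\|_t^2 .
$$

The first claim follows from $\|u\|_t\le C\|u\|_\tau$ and $C^2-1=\tan^2\phi$. For the second, bound $V_\tau$ and $\tau$ by $T$ and optimize $\eta$. ∎

## 4 Norms Known in Advance

Now suppose the learner is given all the norms before the game. If it also knew the last round $\tau$, gradient descent in the norm $\|\cdot\|_\tau$ would give $\bar R_\tau=O(C\sqrt{V_\tau})$. Theorem 1, however, holds for all $\tau$ at once. We show that this property is lost.

The environment can no longer change the norms, but it can select among them by sending zero losses and waiting. It tries to build the long vector $e_1+e_2+\cdots$ of Lemma 2, one random sign at a time. After a plus sign it moves to the next coordinate. After a minus sign it waits until the norms erase the current coordinate, and then tries again.

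**Theorem 6.** *For every $n\ge2$ there is a fixed $C$-increasing sequence of $T=2^n-1$ norms on $\mathbb R^n$ with the following property. For every learner, there are a round $\tau\le T$ and losses $g_1,\dots,g_\tau$, of which exactly $n$ are nonzero and have $N_t(g_t)=1$, such that*

$$
\bar R_\tau\ge c\,n^{1/2+\gamma}.
$$

*Proof.* Identify $\mathbb R^n$ with the span of the vectors $e_1,\dots,e_n$ of Lemma 2, and write $\|\cdot\|_H$ for its norm. Let $P_m$ keep the first $m$ coordinates, with $P_0=0$. Each $P_m$ has operator norm at most $C$. A diagonal map with entries $1\ge a_1\ge\dots\ge a_n\ge a_{n+1}=0$ equals $\sum_m(a_m-a_{m+1})P_m$. Therefore

$$
\|\operatorname{diag}(a_1,\dots,a_n)\|_{H\to H}\le C. \tag{4}
$$

*The norms.* Take a complete binary tree with $n$ levels. Number its nodes $1,\dots,T$ in preorder: first a node, then its left subtree, then its right subtree. Let $h(t)$ be one plus the number of left turns on the path from the root to $t$. For a small $\rho\in(0,1)$, define

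$$
M_te_j=\begin{cases}e_j&j<h(t),\\ \rho e_j&j\ge h(t),\end{cases}\qquad D_t=M_t\cdots M_1,\qquad N_t(x)=\|D_tx\|_H .
$$

For $s\le t$, the map $D_tD_s^{-1}$ is diagonal with nonincreasing entries in $(0,1]$. By (4), $N_t\le CN_s$.

*The losses.* Let $v_1$ be the root. For $i<n$, let $v_{i+1}$ be the left child of $v_i$ if $\varepsilon_i=1$, and the right child otherwise. Set $\tau=v_n$ and

$$
g_{v_i}=\varepsilon_iD_{v_i}^{-1}e_{h(v_i)},\qquad i=1,\dots,n.
$$

All other losses are zero. Then $N_{v_i}(g_{v_i})=1$ and

$$
D_\tau S_\tau=\sum_{i=1}^n\varepsilon_i\,M_\tau\cdots M_{v_i+1}\,e_{h(v_i)} .
$$

Consider a term with $i<n$. If $\varepsilon_i=1$, every node $t\in(v_i,\tau]$ lies in the left subtree of $v_i$, so $h(t)>h(v_i)$. The term is then exactly $e_{h(v_i)}$. If $\varepsilon_i=-1$, the node $v_{i+1}\in(v_i,\tau]$ has $h(v_{i+1})=h(v_i)$. The term then has norm at most $\rho$.

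Let $L$ be the number of plus signs among $\varepsilon_1,\dots,\varepsilon_{n-1}$. The corresponding nodes have $h$-values $1,\dots,L$. Thus

$$
N_\tau(S_\tau)\ge\|e_1+\dots+e_L+\varepsilon_ne_{L+1}\|_H-n\rho .
$$

By convexity and Lemma 2, the average of the right side over $\varepsilon_n$ is at least $cL^{1/2+\gamma}-n\rho$. We have $L\ge(n-1)/2$ with probability at least $1/2$. Taking $\rho$ small and applying (3) completes the proof. ∎

Scaling the losses by $\sqrt{V/n}$ gives $V_\tau=V$ and

$$
\bar R_\tau\ge c\sqrt V(\log T)^{\gamma}.
$$

Other horizons are handled by repeating the last norm. For $V=1$ this regret is unbounded in $T$, while the bound of Theorem 1 on the unit ball is a constant.

### 4.1 Well-Conditioned Examples

The norms in Theorems 4 and 6 grow very quickly, but this is not the source of the difficulty. In both constructions, $g_t$ is a multiple $a_ty_t$ of a vector with $N_t(y_t)=1$ that is determined together with $N_t$. For $\alpha\in(0,1]$, define dual norms on $\mathbb R^T$ by

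$$
\tilde N_t(x)^2=N_t\Big(\sum_{r\le t}x_ry_r\Big)^2+|x|^2+\frac T\alpha\sum_{r>t}x_r^2 .
$$

For $s<t$, the triangle inequality gives

$$
N_t\Big(\sum_{r\le t}x_ry_r\Big)\le C N_s\Big(\sum_{r\le s}x_ry_r\Big)+C\sqrt T\Big(\sum_{s<r\le t}x_r^2\Big)^{1/2}.
$$

Cauchy–Schwarz then yields $\tilde N_t\le C\sqrt{1+\alpha}\,\tilde N_s$. Replace $g_t$ by $a_t/\sqrt2$ times the $t$th coordinate vector. The dual norms of the losses are unchanged, and the right side of (3) falls by at most a factor $\sqrt2$.

So both lower bounds hold, up to this factor, for $C\sqrt{1+\alpha}$-increasing norms that all lie within a factor $O(C\sqrt{T/\alpha})$ of $|\cdot|$. For fixed $\alpha$, this is the same order as for the full-matrix norms of Cutkosky (2020).

## 5 Achieving the Optimal Exponent

We now show that no sequence of norms gives a larger exponent than Theorem 6.

**Theorem 7.** *Let $T\ge16$, and let a $C$-increasing sequence of $T$ Euclidean norms be known in advance.*

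*(a) For every $V>0$ there is a learner such that, whenever $V_\tau\le V$,*

$$
\bar R_\tau\le c\sqrt V(\log T)^\gamma(\log\log T)^{3/2}.
$$

*(b) For every $n\ge3$ there is a learner such that, whenever all $N_t(g_t)\le1$ and at most $n$ losses are nonzero,*

$$
\bar R_\tau\le c\,n^{1/2+\gamma}(\log n)^{3/2}.
$$

We first prove a martingale inequality, and then turn it into a learner.

### 5.1 A Martingale Inequality

We use a standard exponential estimate (see Pinelis, 1994). A sequence is *predictable* if its $i$th term is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$.

**Lemma 8.** *If $(x_i)$ is a finite predictable sequence in a Euclidean space and $\sum_i\|x_i\|^2\le b^2$ always holds, then*

$$
\mathbb E\exp\Big(\big\|\textstyle\sum_i\varepsilon_ix_i\big\|^2/(4b^2)\Big)\le\sqrt2.
$$

A *tree* consists of a finite predictable sequence of steps $(t_i,x_i)\in\{1,\dots,T\}\times\mathbb R^d$ with $N_{t_i}(x_i)\le1$, together with a final index $\tau\le T$. The final index may depend on all the signs, and must satisfy $\tau\ge t_i$ for every $i$. The *sum* of the tree is $X=\sum_i\varepsilon_ix_i$.

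Step $i$ has cost $\kappa_i=\kappa(N_{t_i}(x_i))$. The function $\kappa$ and an integer $k\ge 3$ depend on which part of Theorem 7 we are proving:

$$
\text{(a)}\quad \kappa(s)=s^2,\ \ k=\lceil\log T\rceil;\qquad\qquad\text{(b)}\quad \kappa(s)=\mathbf 1[s\ne0],\ \ k=n.
$$

In both cases $N_{t_i}(x_i)^2\le\kappa_i\le1$.

**Lemma 9.** *If the total cost of a tree is always at most $k$, then*

$$
\mathbb E N_\tau(X)\le B:=c\,k^{1/2+\gamma}(\log k)^{3/2}.
$$

The idea is to find a conditional basis inside an arbitrary tree. Moving $\tau$ to a slightly later random index barely changes the average size of an initial part of the sum. It also removes most of the dependence between $\tau$ and the remaining part, which then becomes small. This move therefore acts like a basis projection, and its norm is at most $C$.

*Proof.* **Step 1: blocks.** Put step $i$ in block $\lceil\kappa_1+\dots+\kappa_i\rceil$. Block $0$ contains only zero vectors, and each of the blocks $1,\dots,k$ costs at most $2$. Membership in a block is predictable, so the end of each block is a stopping time. Let $X_j$ be the sum of $\varepsilon_ix_i$ over block $j$.

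For any such sum or linear combination of sums, a superscript $t$ means that we keep only the steps with $t_i\le t$. These steps satisfy $N_t(x_i)\le CN_{t_i}(x_i)$. For fixed $t$ and nonzero $a\in\mathbb R^k$, Lemma 8 gives

$$
\mathbb E\exp\left(\frac{N_t\big(\sum_ja_jX_j^t\big)^2}{8C^2|a|^2}\right)\le\sqrt2. \tag{5}
$$

If the sum is restricted to blocks after $m$, the same bound holds conditionally on the signs up to the end of block $m$. In that case $t$ may depend on those signs.

We claim that

$$
\mathbb E\max_t\sum_{j=1}^kN_t(X_j^t)^2\le11C^2k. \tag{6}
$$

In case (b), each block has at most one nonzero step, so this is immediate. In case (a), applying (5) to one block at a time gives $\mathbb E\exp\big(\sum_jN_t(X_j^t)^2/(8C^2)\big)\le2^{k/2}$. Summing over $t$ and using Jensen's inequality bounds the left side of (6) by $8C^2(\log T+\frac k2\log2)\le11C^2k$.

**Step 2: moving the final index.** Fix $m\le k$ and a nonzero $a\in\mathbb R^k$. Let

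$$
P=\sum_{j\le m}a_jX_j,\qquad Q=\sum_{j>m}a_jX_j,
$$

and let $\mathcal G$ be generated by the signs up to the end of block $m$. Give random vectors the Hilbert norm $\|Y\|_{\mathcal H}^2=\mathbb E N_\tau(Y)^2$. We will prove

$$
\|P\|_{\mathcal H}\le C\|P+Q\|_{\mathcal H}+\Lambda|a|,\qquad\Lambda=8C\sqrt{\log k}. \tag{7}
$$

Let $q:(0,1]\to\{1,\dots,T\}$ be the quantile function of $\tau$ given $\mathcal G$. Extend it by $q=T$ on $(1,2]$. Given all the signs, draw $U$ uniformly from $\{s\in(0,1]:q(s)=\tau\}$. Then $\tau=q(U)$, and $U$ is uniform on $(0,1]$ given $\mathcal G$. Let $Z$ be an independent uniform variable on $[0,1]$, and put

$$
U'=U+Z/k,\qquad\tau'=q(U').
$$

Since $\tau'\ge\tau$, we have

$$
N_{\tau'}(P)\le CN_\tau(P+Q)+N_{\tau'}(Q). \tag{8}
$$

Given $\mathcal G$, the vector $P$ is fixed and the density of $U'$ equals $1$ on $[1/k,1]$. Also $P=P^{q(s)}$ for $s\in(0,1]$, because $q(s)$ is a possible value of $\tau$. By Cauchy–Schwarz and (6),

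$$
\mathbb E N_\tau(P)^2\le\mathbb E N_{\tau'}(P)^2+\frac1k\,\mathbb E\max_tN_t(P^t)^2\le\mathbb E N_{\tau'}(P)^2+11C^2|a|^2. \tag{9}
$$

Given all the signs, the density of $U'$ is at most $k$. Since $Q=Q^{\tau'}$, the conditional form of (5) gives

$$
\mathbb E\exp\left(\frac{N_{\tau'}(Q)^2}{8C^2|a|^2}\right)\le k\int_0^2\mathbb E\exp\left(\frac{N_{q(s)}(Q^{q(s)})^2}{8C^2|a|^2}\right)ds\le3k .
$$

By Jensen's inequality and $k\ge3$, it follows that $\mathbb E N_{\tau'}(Q)^2\le16C^2|a|^2\log k$. Taking $L^2$ norms in (8) and combining with (9) proves (7).

**Step 3: applying Lemma 3.** Let $f_j=(X_j,\ \Lambda\log k\cdot\mathbf e_j)\in\mathcal H\oplus\mathbb R^k$, where $\mathbf e_j$ is the $j$th standard unit vector. By (7),

$$
\Big\|\sum_{j\le m}a_jf_j\Big\|\le C\Big\|\sum_{j\le k}a_jf_j\Big\|+\Lambda|a|\le\Big(C+\frac1{\log k}\Big)\Big\|\sum_{j\le k}a_jf_j\Big\| .
$$

So the $f_j$ have basis constant at most $K=C+1/\log k$. By (6), $\sum_j\|f_j\|^2\le c\,k(\log k)^3$. The function $\gamma(\cdot)$ is concave, so $k^{2\gamma(K)}\le e^{2\gamma'(C)}k^{2\gamma}$. Lemma 3 now gives

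$$
\mathbb E N_\tau(X)^2\le\Big\|\sum_jf_j\Big\|^2\le c\,k^{1+2\gamma}(\log k)^3. \qquad ∎
$$

### 5.2 From the Inequality to a Learner

We use the standard passage from martingale inequalities to smooth potentials (Pisier, 1975; Srebro et al., 2011; Foster et al., 2018). Put $\lambda=2B/k$ and

$$
\Phi_t(x)=\sup\ \mathbb E\Big[N_\tau(x+X)-\lambda\sum_i\kappa_i\Big],
$$

where the supremum is over all trees whose final index is always at least $t$.

> **Algorithm 2: Potential Method for Known Norms**
>
> Input: all the norms, and a scale $\eta>0$.
>
> For $t=1,\dots,T$: output any $w_t\in-\partial\Phi_t(\eta S_{t-1})$, and receive $g_t$.

*Proof of Theorem 7.* We first check that $\Phi_1(0)\le B$. Given any tree, put step $i$ in stretch $\lceil(\kappa_1+\dots+\kappa_i)/(k-1)\rceil$, and ignore stretch $0$. Each stretch costs at most $k$, and whether it is nonempty is determined by the signs before it. Condition on those signs and replace the steps after the stretch by zero vectors. By Lemma 9, a nonempty stretch then contributes at most $B$ in expectation. There are at most $1+\sum_i\kappa_i/(k-1)$ nonempty stretches, so $\mathbb E N_\tau(X)\le B+\lambda\,\mathbb E\sum_i\kappa_i$, as required.

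From its definition, $\Phi_t$ is convex and $C$-Lipschitz with respect to $N_t$. It also satisfies $\Phi_{t+1}\le\Phi_t$ and $\Phi_t\ge N_t$. We can join any two admissible trees under a first step $(t,g)$, padding with zero steps if needed. This shows that, for $N_t(g)\le1$,

$$
\Phi_t(x+g)+\Phi_t(x-g)-2\Phi_t(x)\le2\lambda\,\kappa(N_t(g)). \tag{10}
$$

In case (a), (10) extends to all $g$. Indeed, a second difference with increment $g$ is a sum of $r^2$ second differences with increment $g/r$, for any positive integer $r$.

Take $x=\eta S_{t-1}$ and $g=\eta g_t$. Convexity gives $\Phi_t(x-g)\ge\Phi_t(x)+\langle g,w_t\rangle$, so (10) yields

$$
\eta\langle g_t,w_t\rangle+\Phi_t(\eta S_t)\le\Phi_t(\eta S_{t-1})+2\lambda\,\kappa(\eta N_t(g_t)).
$$

Summing over $t\le\tau$, we obtain

$$
\eta\bar R_\tau\le B+\frac{4B}k\sum_{t\le\tau}\kappa(\eta N_t(g_t)).
$$

In case (a), the choice $\eta=\sqrt{k/V}$ gives $\bar R_\tau\le5B\sqrt{V/k}$. In case (b), the choice $\eta=1$ gives $\bar R_\tau\le5B$. ∎

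## 6 Stochastic Convolutions

Theorem 6 is the failure of a maximal inequality, and it has a counterpart in continuous time. Let $M(t)$ be a $C_0$-semigroup on a Hilbert space, let $W$ be a real Brownian motion, and let $g$ be predictable. The stochastic convolution is

$$
X(t)=\int_0^tM(t-s)g(s)\,dW_s .
$$

It has a continuous version if $M$ is contractive and $\mathbb E\int\|g\|^2<\infty$ (Kotelenez, 1982). For a general semigroup, the same holds if $\mathbb E\int\|g\|^p<\infty$ for some $p>2$ (Da Prato and Zabczyk, 1992). Whether square integrability suffices for every semigroup has been raised as an open question; see the survey of van Neerven and Veraar (2020). The answer is negative. We are not aware of an earlier counterexample, although the semigroup we use is of a familiar type (Baillon and Clément, 1991).

**Theorem 10.** *For every $C>1$ there are a $C_0$-semigroup on a separable Hilbert space with $\sup_t\|M(t)\|\le C$, and a predictable $g$ with $\mathbb E\int_0^\infty\|g(s)\|^2ds<\infty$, such that every version of $X$ is almost surely unbounded on some bounded interval.*

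*Proof.* Work in the closed span of the vectors $e_j$ of Lemma 2. Put $\mu_j=2^{j^2}$ and $M(t)e_j=\exp(-\mu_jt)\,e_j$. By (4) and density, this defines a $C_0$-semigroup bounded by $C$.

The maps $b\mapsto\sum_{j\le n}b_je_j$ on $\ell_2$ have norms at least $cn^\gamma$. By the uniform boundedness principle, some $b\in\ell_2$ has $\sup_n\|\sum_{j\le n}b_je_j\|=\infty$.

Set $\sigma_0=0$. Let $\sigma_j$ be the first time after $\sigma_{j-1}$ at which

$$
Y_j(t)=\sqrt{\mu_j}\int_{\sigma_{j-1}}^t\exp(-\mu_j(t-s))\,dW_s
$$

equals $1$. By the strong Markov property and scaling, $\mu_j(\sigma_j-\sigma_{j-1})$ is distributed as the time that the Ornstein–Uhlenbeck process $dY=-Y\,dt+dW$ takes to go from $0$ to $1$. This time has a finite mean $m$. In particular, $\sigma_\infty=\lim_j\sigma_j$ is almost surely finite.

Let $g=b_j\sqrt{\mu_j}\,e_j$ on $(\sigma_{j-1},\sigma_j]$, and let $g=0$ elsewhere. Then $\mathbb E\int\|g\|^2=m\sum_jb_j^2<\infty$.

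The $j$th coordinate of $X(t)$ is almost surely zero before $\sigma_{j-1}$, equal to $b_jY_j(t)$ until $\sigma_j$, and equal to $b_j\exp(-\mu_j(t-\sigma_j))$ afterwards. These formulas define a process $\tilde X$ that is continuous on $[0,\sigma_\infty)$. For every $n$,

$$
\Big\|\tilde X(\sigma_n)-\sum_{j\le n}b_je_j\Big\|\le\Big(\sup_j|b_j|\Big)\sum_{j\ge1}\mu_j(\sigma_\infty-\sigma_j).
$$

The last series has mean $m\sum_j\sum_{i>j}\mu_j/\mu_i<\infty$. Hence $\tilde X$ is almost surely unbounded on $[0,\sigma_\infty)$, and by continuity it is unbounded on the rational points of that interval. Every version of $X$ almost surely agrees with $\tilde X$ at those points. ∎

## 7 Conclusion

The monotonicity hypothesis in Cutkosky's varying-norm theorem cannot be relaxed to monotonicity up to a constant, however close that constant is to one. For $C=1/\cos\phi$, norms revealed on the fly cost $\tan\phi$ per round. Norms known in advance cost a factor $(\log T)^{\phi/\pi+o(1)}$, which rules out a bound in terms of $\|u\|_\tau$ and $V_\tau$ alone.

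Three questions remain. First, Theorems 6 and 7(a) differ by a factor $(\log\log T)^{3/2}$, and we do not know whether any of it is necessary. Second, Algorithm 2 uses a supremum over trees, and we have no efficient learner with the same exponent. Third, Lemma 3 relies on an inner product, so the exponent for general strongly convex norms may be larger.

## A Appendix Organization

Sections B, C and D prove Lemmas 2, 3 and 8, respectively. Integrals are over the unit circle with normalized arc length, and complex powers use the principal branch.

## B Proof of Lemma 2

This is the Helson–Szegő argument applied to Babenko's weight. Let $F(z)=(1-z)^{-2\gamma}$ and $\omega=|F|$. The weight $\omega$ is integrable because $2\gamma<1$. For $|z|=1$ and $0\le r<1$ we have

$$
|1-z|\le2|1-rz|. \tag{11}
$$

Dominated convergence applied to $F(rz)$ therefore gives $\int GF=0$ for every polynomial $G$ with $G(0)=0$. Since $|\arg F|\le\pi\gamma=\phi$, we also have

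$$
|\omega-F\cos\phi|^2\le\omega^2(1-2\cos^2\phi+\cos^2\phi)=\omega^2\sin^2\phi .
$$

Let $p$ be a combination of $z,\dots,z^m$, and let $q$ be a combination of higher powers. On the circle, $q\bar p$ agrees with a polynomial that vanishes at $0$. With norms taken in $L^2(\omega)$,

$$
\Big|\int q\bar p\,\omega\Big|=\Big|\int q\bar p\,(\omega-F\cos\phi)\Big|\le\sin\phi\,\|p\|\|q\|.
$$

Hence $\|p+q\|^2\ge\|p\|^2-2\sin\phi\,\|p\|\|q\|+\|q\|^2\ge\cos^2\phi\,\|p\|^2$. Regard $L^2(\omega)$ as a real Hilbert space. The unit vectors $e_j=z^j/\|1\|$ are then linearly independent and have basis constant at most $C$.

Finally, on the arc $|\arg z|\le1/k$ we have $|z+\dots+z^k|\ge k/2$ and $\omega\ge k^{2\gamma}$. This arc has measure $1/(\pi k)$, so $\|e_1+\dots+e_k\|^2\ge c\,k^{1+2\gamma}$. ∎

## C Proof of Lemma 3

We average over shifts to reduce to a weight on the circle. Complexify the Hilbert space, which preserves the basis inequality. Put

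$$
\omega(z)=\Big\|\sum_{j=1}^kz^{-j}f_j\Big\|^2 .
$$

This is a nonnegative trigonometric polynomial of degree less than $k$. It satisfies $\int\omega=\sum_j\|f_j\|^2$ and $\omega(1)=\|\sum_jf_j\|^2$. For a trigonometric polynomial $p=\sum_jp_jz^j$, Parseval's identity gives

$$
\int|p|^2\omega=\sum_{l\in\mathbb Z}\Big\|\sum_{j=1}^kp_{j+l}f_j\Big\|^2 .
$$

Suppose $p$ has only nonpositive frequencies and $q$ has only positive ones. Applying the basis inequality for each $l$ gives $\int|p|^2\omega\le K^2\int|p+sq|^2\omega$ for every complex $s$. Minimizing over $s$ yields

$$
\Big|\int q\bar p\,\omega\Big|\le\sqrt{1-K^{-2}}\,\Big(\int|p|^2\omega\int|q|^2\omega\Big)^{1/2}. \tag{12}
$$

The same bound holds for uniform limits of such $p$ and $q$.

Let $\beta=1-2\gamma(K)\in(0,1]$, so that $\cos(\beta\pi/2)=\sqrt{1-K^{-2}}$. Let $z_0$ maximize $\omega$, and put

$$
\zeta=z/z_0,\qquad r=1-1/k,\qquad F=(1-r\zeta)^{-\beta}.
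$$

Taking $q=\zeta F^{1/2}$ and $p=\overline{F^{1/2}}$ in (12) gives $|\int\zeta F\omega|\le\cos(\beta\pi/2)\int|F|\omega$. By (11), $|\zeta F-F|\le2|1-r\zeta|^{1-\beta}\le4$. Therefore

$$
\int\big(\operatorname{Re}F-\cos(\beta\pi/2)|F|\big)\,\omega\le4\int\omega. \tag{13}
$$

The integrand on the left is nonnegative, because $|\arg F|\le\beta\pi/2$. So we may restrict the integral to the arc $|\arg\zeta|\le1/(2k)$, which has measure $1/(2\pi k)$.

On this arc, $|\arg(1-r\zeta)|\le\pi/4$ and $|1-r\zeta|\le2/k$. Bernstein's inequality bounds the angular derivative of $\omega$ by $k\,\omega(z_0)$, so $\omega\ge\omega(z_0)/2$ there. Thus (13) gives

$$
\frac1{2\pi k}\cdot\frac{k^\beta}2\left(\cos\frac{\beta\pi}4-\cos\frac{\beta\pi}2\right)\frac{\omega(z_0)}2\le4\int\omega .
$$

Since $\beta\pi/2\ge\sin(\beta\pi/2)=1/K$, we have

$$
\cos\frac{\beta\pi}4-\cos\frac{\beta\pi}2=2\sin\frac{3\beta\pi}8\,\sin\frac{\beta\pi}8\ge\frac{3\beta^2}8\ge\frac3{2\pi^2K^2}.
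$$

It follows that

$$
\omega(1)\le\omega(z_0)\le\frac{64\pi^3}3K^2k^{1-\beta}\int\omega\le700K^2k^{2\gamma(K)}\int\omega. \qquad ∎
$$

## D Proof of Lemma 8

The function $s\mapsto\cosh\sqrt s$ is convex. For fixed lengths of $x$ and $y$, the average of $\cosh\|x+y\|$ and $\cosh\|x-y\|$ is therefore largest when the two vectors are parallel. This gives

$$
\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\cosh\|y\|\le\cosh\|x\|\cdot\exp(\|y\|^2/2).
$$

Let $Y_m=\sum_{i\le m}\varepsilon_ix_i$, and let $Y$ be the full sum. For every real $\theta$, the process

$$
\cosh(\theta\|Y_m\|)\exp\Big(-\frac{\theta^2}2\sum_{i\le m}\|x_i\|^2\Big)
$$

is a supermartingale. Hence $\mathbb E\cosh(\theta\|Y\|)\le\exp(\theta^2b^2/2)$. Now average over a centered Gaussian $\theta$ with variance $1/(2b^2)$. The left side becomes $\mathbb E\exp(\|Y\|^2/(4b^2))$, and the right side becomes $\sqrt2$. ∎
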